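# Secret Samples In Interactive Proofs With Pairwise Conditional Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Biswas, Bun, Canonne and Sivakumar (ITCS 2026) showed that every label-invariant property of distributions over $N$ elements can be verified with $\tilde O(\sqrt N)$ communication and polylogarithmically many samples and pairwise conditional queries. One step of their protocol conceals a sample from the prover. We determine what this concealment is worth.

Suppose that the prover sends $c$ bits, and that the verifier makes $q\ge1$ pairwise queries, draws $m\ge 1$ samples that the prover sees, and draws $k$ samples that it does not see. The case $k=0$ includes all public-coin protocols. In this case we give a label-invariant property that requires $(c+m)mq=\Omega(N)$, in any number of rounds. For $c\ge m$ and constant proximity, non-interactive proofs match this bound up to polylogarithmic factors.

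For every fixed $k$ and rational proximity $\tau\in(0,1)$, the best soundness error for the hardest label-invariant property, at vanishing completeness error, is $(1-\tau)^k\pm o(1)$. Polylogarithmic cost attains this value, and no protocol with $(c+m)mq=o(N)$ improves on it. Finally, we characterise the cost of verifying each label-invariant property with $k=0$, up to a polynomial in the cost and $\log N$, and a small slack in the proximity parameters.

## 1 Introduction

A distribution tester [BFRSW00] receives samples from an unknown distribution over $[N]$, and must decide whether it has a given property or is far from having it. Many of the most studied properties, such as bounds on entropy or support size, are *label-invariant*: renaming the elements does not affect them. Testing such a property can take $\Omega(N/\log N)$ samples [VV11].

Chiesa and Gur [CG18] proposed assisting the tester with a prover who knows the distribution but cannot be trusted. With this help, $\tilde O(\sqrt N)$ samples and communication suffice for every label-invariant property [HR22, HR23], while $\Omega(\sqrt N)$ samples remain necessary even for uniformity.

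Biswas, Bun, Canonne and Sivakumar [BBCS26] went below this barrier by allowing *pairwise conditional* ($\mathsf{PCond}$) queries, which return a sample conditioned on a chosen pair of elements. They proved that an unaided tester can still need $\Omega(N^{1/3})$ oracle calls. A verifier, however, needs only $\mathrm{polylog}(N)$ calls and $\tilde O(\sqrt N)$ communication. They asked how much a prover must communicate in this model.

Their protocol uses a resource that these bounds do not record. To certify that a support is small, the verifier hides a true sample among decoys and challenges the prover to find it. This test is useless if the prover sees the verifier's samples, as it would when an auditor draws data through the audited company's system. It is also unavailable in a public-coin protocol. This leads to our question.

> *How far can verification with a $\mathsf{PCond}$ oracle be pushed when few samples, or none, are secret from the prover?*

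### 1.1 Our Results

In a *$(c,m,q,k)$-protocol* the prover sends $c$ bits. The verifier draws $m\ge1$ open samples, makes $q\ge1$ $\mathsf{PCond}$ queries, and draws $k$ secret samples. Its coins and $\mathsf{PCond}$ queries stay hidden, and neither its messages nor the number of rounds is limited. We do not bound running time. Table 1 compares our bounds with earlier ones.

| Secret samples | Prover bits | Samples and queries | Interaction | Reference |
|---|---|---|---|---|
| (no prover) | $0$ | $\Omega(N^{1/3})$ | none | [BBCS26] |
| polylog | $\tilde O(\sqrt N)$ | polylog | polylog rounds | [BBCS26] |
| $0$ | $c$ | **$(c+m)mq=\Omega(N)$ is needed** | any | Corollary 3.4 |
| $0$ | $\tilde O(c)$ | **$\tilde O(m)$ and $\tilde O(q)$, if $cmq\ge N$** | **one message** | Theorem 5.1 |
| $O(1)$ | **polylog** | polylog | polylog rounds | Theorem 5.2 |

*Table 1: Label-invariant properties with $\mathsf{PCond}$ access, at constant error and constant proximity at most $1/2$. Lower bounds concern one property, and upper bounds concern all of them.*

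Our main result bounds the soundness error from below.

**Theorem 1.1 (Informal Version of Theorem 3.3).** For every rational $\tau\in(0,1)$ there is a label-invariant property for which every $(c,m,q,k)$-protocol with proximity $\tau$, completeness error $\alpha$ and soundness error $\beta$ satisfies
$$\beta\ \ge\ (1-\alpha)(1-\tau)^k-O_\tau\!\left(\Big(\frac{(c+m)mq}{N}\Big)^{1/3}\right).$$

For $k=0$ and errors $1/3$, this has three consequences.

- A verifier with polylogarithmically many oracle calls needs $N/\mathrm{polylog}(N)$ bits from the prover, almost a full description of the distribution.
- With the $\tilde O(\sqrt N)$ communication of [BBCS26], it needs $\tilde\Omega(N^{1/4})$ calls.
- The $\Omega(N^{1/3})$ bound for testers persists when a prover supplies $N^{1/3}$ bits.

Both terms in Theorem 1.1 have matching protocols.

**Theorem 1.2 (Informal Version of Theorems 5.1 and 5.2).** Every label-invariant property can be tolerantly verified, with gap $\tau$ between the proximity parameters, in each of the following ways.

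1. If $cmq\ge N$, there is a non-interactive proof with $c$ bits, $m$ samples and $q$ queries, each up to a factor $\mathrm{poly}(\log N,1/\tau)$.
2. There is a protocol with $k$ secret samples, completeness error $\zeta$ and soundness error $(1-\tau)^k+\zeta$. Its communication, open samples and queries are all $\mathrm{poly}(\log N,k/\zeta)$.

Thus the communication question of [BBCS26] has two answers for verifiers with polylogarithmically many oracle calls. The answer is $\tilde\Theta(N)$ with no secret samples, and polylogarithmic with $O(1/\tau)$ of them.

Not every property needs secrets. We define a combinatorial parameter, the *sliding number* $\sigma$. It measures how inconspicuously a distribution far from the property can be brought close to it by deleting points and scaling up the survivors.

**Theorem 1.3 (Informal Version of Theorem 5.4).** Without secret samples, a label-invariant property requires $c+m+q=\Omega(\sqrt{\sigma/\log N})$. It has a three-message public-coin protocol of cost $\mathrm{poly}(\sigma',\log N,1/\zeta)$, where $\sigma'$ is the sliding number after each proximity parameter is moved inward by $\zeta$.

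For example, "entropy at least $h$" has a public-coin proof of polylogarithmic cost at constant proximity. "Support size at most $\sqrt N$" does not.

### 1.2 Technical Overview

**A Prover That Postpones Its Lie:** Let the true distribution be uniform on $2n$ points. The prover wants to pretend that it is uniform on a random half $S$ of them. Pairwise queries rarely touch the other half when $qn\ll N$. A prover who fixes $S$ in advance is nevertheless exposed by the first few samples.

Our prover instead redraws $S$ before each bit, conditioned on everything it has said and seen. This history carries only $O(c+m)$ bits about $S$. The next open sample therefore looks almost legitimate, at a cost of $O((c+m)/n)$ in relative entropy. The prover cannot adapt to secret samples, and each of them halves its chance of success.

**An Estimator That Is Sound For Any Advice:** For a point $x$ and any set $T$ of positive mass, the mass of $x$ is determined by $|T|$ and the biases of two coins that the verifier can toss. This is an instance of Bennett's acceptance ratio identity [Ben76], also known as bridge sampling [MW96]. The prover chooses $T$, so it affects the cost of the estimate but not its correctness. Combining the identity with Goldwasser–Sipser hashing [GS86] gives a short public-coin proof of an *upper* bound on the mass of $x$.

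**Using A Secret Sample Fully:** Certifying that a set is small by hashing a secret element goes back to Fortnow [For87] and Aiello and Håstad [AH91]. We reveal the hash gradually, so that one sample commits the prover to a set of bounded size at every probability scale. We then verify an upper bound on the mass of that sample. The prover survives with probability essentially at most the overlap between the true and claimed distributions.

**Sliding Is The Only Obstruction:** Biswas et al. observed that comparisons cannot detect a prover who "slides" all claimed masses by a common factor. Our public-coin checks leave only upward slides of well-separated blocks of moderate masses. From any such lie that passes the checks, we build a pair of distributions to which the lower bound applies.

### 1.3 Other Related Work

**Public Coins And Privacy:** With samples alone, Chiesa and Gur [CG18] separate public from private coins. They also bound the product of communication and samples in a public-coin protocol from below by the testing complexity. That argument reuses one set of samples for all transcripts. It does not extend to $\mathsf{PCond}$ queries, which may depend on the transcript.

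Herman [Her24] gives sample-based public-coin protocols of cost $\tilde O(N^{2/3})$ for label-invariant properties. Du, Dwork, Tankala and Zhang [DDTZ26] reduce sufficiently private one-round protocols to public-coin ones. They also note that samples give the verifier secret information that is absent when testing functions.

**Other Costs Of Verification:** Lower bounds on the honest prover's samples appear in [HR25]. Protocols for farness with very few verifier samples appear in [CPSTY25, GHR25]. These works do not use conditional oracles.

**Conditional Oracles:** These oracles were introduced in [CFGM13, CRS15]. Narayanan [Nar21] nearly settles identity testing with $\mathsf{PCond}$. With arbitrary conditioning sets, label-invariant properties have polylogarithmic testers [CFGM13, AFL25], so our lower bound cannot extend to that model. The balance between collisions and uniform probes, which we use in Theorem 5.1, also appears in [BBCS26] and in sum estimation [BT22].

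## 2 Preliminaries

**General Notation.** Distributions are over $[N]$, with $N\ge2$. We write $D[x]$ and $D[T]$ for the masses of a point and a set. A distribution is *flat* if it is uniform on its support. The notation $a=e^{\pm\delta}b$ means $|\ln(a/b)|\le\delta$. Information is measured in nats.

The relabelling distance $\mathsf{RL}(D,E)$ is the least total variation distance between $D$ and a relabelling of $E$. For a label-invariant property $\Pi$,
$$|d_{TV}(D,\Pi)-d_{TV}(E,\Pi)|\le \mathsf{RL}(D,E).$$

**Oracle Access Models.** The query $\mathsf{PCond}(x,y)$ returns $y$ with probability $D[y]/(D[x]+D[y])$, and $x$ otherwise. It returns $\mathsf{FAIL}$ if both masses are zero, in which case the verifiers we construct reject. If $x=y$, a fair coin decides which of the two copies is returned.

**Definition 2.1 (Proof Systems).** In a *$(c,m,q,k)$-protocol*, where $m,q\ge1$, a verifier with private coins may send arbitrary messages to the prover. It may also take the following actions, adaptively and in any order:

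- request a bit from the prover, at most $c$ times;
- draw an *open* sample from $D$, shown to both parties, at most $m$ times;
- make a $\mathsf{PCond}$ query, hidden from the prover, at most $q$ times;
- draw a *secret* sample from $D$, hidden from the prover, at most $k$ times.

These budgets hold whatever replies the verifier receives. The prover knows $D$.

Let $0\le\tau_c<\tau_f\le1$. The protocol *$(\tau_c,\tau_f)$-verifies* $\Pi$ with errors $(\alpha,\beta)$ if:

- **Completeness:** when $d_{TV}(D,\Pi)\le\tau_c$, some prover is accepted with probability at least $1-\alpha$;
- **Soundness:** when $d_{TV}(D,\Pi)\ge\tau_f$, every prover is accepted with probability at most $\beta$.

We write $\tau=\tau_f-\tau_c$. In a *public-coin* protocol [CG18], the verifier's messages are random strings independent of its oracle answers. All oracle calls can then be postponed until the prover has finished, so such a protocol has $k=0$.

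### 2.1 Useful Tools

Fix $\delta\in(0,1/100]$. Put $p_j=(1+\delta)^{-j}$, and let $L$ be the least integer with $p_L\le\delta/N$. Then $p_L>\delta/(2N)$, and $\mathrm{poly}(L)=\mathrm{poly}(\log N,1/\delta)$.

The *buckets* of $D$ are $B_j=\{x:p_{j+1}<D[x]\le p_j\}$ for $0\le j<L$, together with the set $B_L$ of remaining points. Note that $D[B_L]\le\delta$. A bucket $B_j$ with $j<L$ is *heavy* if $D[B_j]\ge\delta/L$, and its points are then *typical*. The other points have total mass at most $2\delta$.

Let $\mu_D$ be the law of $D[x]$ for $x\sim D$. For finitely supported laws $\mu,\nu$ on $(0,\infty)$, let $W(\mu,\nu)$ be the minimum of $\mathbb E\min\{1,|\ln(p/p')|\}$ over couplings $(p,p')$. This metric is a truncated form of the relative earthmover distance of [VV11]. The next two lemmas are standard in substance.

**Lemma 2.2.** $\mathsf{RL}(D,E)\le W(\mu_D,\mu_E)$.

*Proof.* Lift an optimal coupling to a coupling $\varphi$ of $D$ and $E$. The matrix with entries $\varphi(x,y)/\max\{D[x],E[y]\}$, where $0/0=0$, has row and column sums at most $1$. It is therefore dominated by a doubly stochastic matrix. By Birkhoff's theorem, some permutation $\pi$ satisfies
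$$\sum_x\min\{D[x],E[\pi(x)]\}\ \ge\ \mathbb E_\varphi\frac{\min\{D[x],E[y]\}}{\max\{D[x],E[y]\}}\ \ge\ 1-W(\mu_D,\mu_E).\qquad∎$$

Put $t=\lceil(L+1)/\delta^4\rceil$. Call $x_1,\dots,x_t$ *representative* if their empirical distribution over buckets is within total variation distance $\delta$ of $(D[B_j])_j$. For a list $P=(P_i)_{i\in I}$, let $\mu_P$ be the law of a uniformly chosen entry.

**Lemma 2.3.** Independent samples $x_1,\dots,x_t$ are representative with probability at least $1-\delta$. In that case at most $3\delta t$ of them are atypical. Moreover, if $I\subseteq[t]$ has $|I|\ge(1-3\delta)t$, and $P_i=e^{\pm5\delta}D[x_i]$ for all $i\in I$, then $W(\mu_D,\mu_P)\le11\delta$.

*Proof.* The expected distance is at most $\frac12\sqrt{(L+1)/t}\le\delta^2$, so Markov's inequality gives the first claim. The atypical points form a union of buckets, which gives the second.

For the third, couple $x\sim D$ with a uniform $i\in I$ so that $x$ and $x_i$ share a bucket except with probability $4\delta$. Also $x\in B_L$ with probability at most $\delta$. Outside these events, $|\ln(P_i/D[x])|\le6\delta$. ∎

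Given $\Pi$ and $\tau_c$, call a list $(P_i)_{i\in I}$ *plausible* if $|I|\ge(1-3\delta)t$ and some $E$ with $d_{TV}(E,\Pi)\le\tau_c$ has $W(\mu_E,\mu_P)\le11\delta$. We call $E$ a *witness*. Checking plausibility requires no oracle calls.

## 3 Lower Bounds For Pairwise Conditional Verifiers

We first show that a prover can pass off a distribution as a sparser version of itself. We then apply this to flat distributions.

**Definition 3.1 (Thinning).** Let $G_1,\dots,G_n$ be disjoint subsets of the support of $D$, called *groups*, with $D$ constant on each. Fix integers $1\le r_i\le|G_i|$, and let $S=(S_1,\dots,S_n)$ with $S_i\subseteq G_i$ and $|S_i|=r_i$.

The *thinning* $D_S$ spreads the mass $D[G_i]$ uniformly over $S_i$, and agrees with $D$ outside the groups. The points of $G_i\setminus S_i$ are *deleted*.

Put $\lambda(x)=|G_i|/r_i$ on $G_i$, and $\lambda(x)=1$ outside the groups. Let $F(x)=\lambda(x)D[x]$ and $\Lambda=\max_x\lambda(x)$. Define
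$$w=\max_iD[G_i],\qquad \theta=\frac{\#\{\text{deleted points}\}}{\#\{x:D_S[x]=0\}},$$
$$\eta=\max_{x,y\in\mathrm{Supp}(D)}\left|\frac{D[x]}{D[x]+D[y]}-\frac{F(x)}{F(x)+F(y)}\right|.$$
We take $w=0$ if there are no groups, and $\theta=0$ if nothing is deleted. The thinning is *$R$-hidden* if $w,\theta,\eta\le1/R$.

These parameters do not depend on $S$, and all the $D_S$ are relabellings of one another.

**Lemma 3.2 (Thinning Lemma).** Suppose that a $(c,m,q,k)$-protocol accepts every relabelling of $D_S$ with probability at least $1-\alpha$ when the prover is honest. Then, on some relabelling of $D$, some prover is accepted with probability at least
$$\Lambda^{-k}(1-\alpha)-q(2\theta+\eta)-\sqrt{\tfrac12\,mw\,(c\ln2+m\ln\Lambda)}.$$

*Proof.* For each input, fix a deterministic honest strategy and extend it arbitrarily to all views. Assume that the verifier draws exactly $m$ open samples. Choose $S$ and a permutation $\pi$ uniformly and independently. We consider four experiments.

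**Experiment 0.** Run the honest protocol on $\pi(D_S)$. It accepts with probability at least $1-\alpha$.

**Experiment 1.** Answer the $\mathsf{PCond}$ queries according to $\pi(D)$ instead.

Conditioned on the distribution $\pi(D_S)$, the images of the deleted points form a uniformly random subset, of fixed size, of its zero-mass points. Experiment 0 depends on $(\pi,S)$ only through $\pi(D_S)$. Hence its queries touch a deleted point with probability at most $2q\theta$.

On any other query, the two answer distributions are within distance $\eta$. Coupling the experiments until they first differ, we lose at most $q(2\theta+\eta)$ in acceptance probability.

**Experiment 2.** In addition, draw the secret samples from $\pi(D)$.

Regard all $k$ of them as drawn in advance. Since $D\ge D_S/\Lambda$ pointwise, the acceptance probability is at least $\Lambda^{-k}$ times that of Experiment 1. Fix a value of $\pi$ for which it is at least $\Lambda^{-k}(1-\alpha)-q(2\theta+\eta)$, and rename the points so that $\pi$ is the identity.

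Let $\omega$ consist of the verifier's coins, the secret samples, and the coins of the $\mathsf{PCond}$ oracle. It is independent of $S$. Given $\omega$, the verifier's actions are determined by the prover's bits and the open samples.

For a partial view $v$ of the prover, define
$$\ell_v(S)=\mathbf 1[\text{the bits in }v\text{ follow the honest strategy for }D_S]\prod_{\text{open samples }x\text{ in }v}D_S[x].$$
Given $(S,\omega)$, the probability of reaching $v$ is $\ell_v(S)$ times an indicator that depends only on $(\omega,v)$. So the law of $S$ given $(\omega,v)$ is proportional to $\ell_v$. In particular, it does not depend on $\omega$.

**Experiment 3.** Run the actual protocol on $D$ with the following prover. When asked for a bit at view $v$, it draws a fresh $S$ with probability proportional to $\ell_v(S)$, and answers as the honest prover for $D_S$ would. If $\ell_v\equiv0$, it answers arbitrarily.

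It remains to compare Experiments 2 and 3. Fix $\omega$. At every view that is reachable in Experiment 2, a requested bit has the same law in both experiments. An open sample has law $\nu_v=\mathbb E[D_S\mid v]$ in Experiment 2, and law $D$ in Experiment 3.

Let $v_j$ be the view just before the $j$-th open sample in Experiment 2. By the chain rule, the relative entropy of Experiment 2 with respect to Experiment 3 is
$$\sum_{j=1}^m\mathbb E\,\mathrm{KL}(\nu_{v_j}\Vert D).\tag{1}$$

The laws $\nu_v$ and $D$ agree outside the groups and give each group the same mass. Therefore
$$\begin{aligned}\mathrm{KL}(\nu_v\Vert D)&=\sum_iD[G_i]\;\mathrm{KL}\big(\nu_v(\cdot\mid G_i)\,\Vert\,\mathrm{Uniform}(G_i)\big)\\&\le w\sum_i\mathrm{KL}\big(\mathrm{law}(S_i\mid v)\,\Vert\,\mathrm{law}(S_i)\big)\\&\le w\;\mathrm{KL}\big(\mathrm{law}(S\mid v)\,\Vert\,\mathrm{law}(S)\big).\end{aligned}$$
The first inequality is data processing, applied to the choice of a uniform point of $S_i$. The second holds because the $S_i$ are independent under the prior. Thus the $j$-th term of (1) is at most $w\,I(S;v_j)$, with $\omega$ still fixed.

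Consider a reference process in which the prover's bits are uniform and the open samples come from $D$. For every $S$, the law of $v_j$ given $S$ has density at most $2^c\Lambda^m$ with respect to this process. Mutual information is at most the average relative entropy to any fixed reference, so
$$I(S;v_j)\le c\ln2+m\ln\Lambda.$$
Hence (1) is at most $mw(c\ln2+m\ln\Lambda)$. Apply Pinsker's inequality and average over $\omega$. ∎

**Theorem 3.3 (Hard Property For $\mathsf{PCond}$ Verifiers).** Let $\tau=1-r/g$ for integers $1\le r<g$. Let $\Pi$ consist of the flat distributions whose support size is $rg^{2i}$ for some integer $i\ge0$. Every $(c,m,q,k)$-protocol that $(0,\tau)$-verifies $\Pi$ with errors $(\alpha,\beta)$ satisfies
$$\beta\ge(1-\alpha)(1-\tau)^k-2g^2\varepsilon,\qquad\text{where }\varepsilon=\Big(\frac{(c+m)mq}{N}\Big)^{1/3}.$$

*Proof.* We may assume $\varepsilon\le1/g$, since otherwise the bound is negative. Then $\varepsilon N/q=(c+m)m/\varepsilon^2\ge g$. Let $n$ be the largest power of $g^2$ with $gn\le\varepsilon N/q$. We have
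$$1\le n\le N/g,\qquad n>\frac{(c+m)m}{g^3\varepsilon^2}.$$

Let $D$ be uniform on $gn$ points. Flat distributions with support sizes $s\le s'$ are at distance at least $1-s/s'$. Every permitted support size is at most $rn$ or at least $rg^2n$. Hence
$$d_{TV}(D,\Pi)\ge\min\{1-r/g,\ 1-1/(rg)\}=\tau.$$

Split the support into $n$ groups of size $g$, and keep $r$ points from each. Then $D_S\in\Pi$, and
$$\Lambda=\frac1{1-\tau}\le g,\qquad w=\frac1n,\qquad\eta=0,\qquad\theta=\frac{(g-r)n}{N-rn}\le\frac{gn}N\le\frac\varepsilon q.$$
The two subtracted terms in Lemma 3.2 sum to at most $2\varepsilon+\varepsilon\sqrt{g^3\ln(g)/2}\le2g^2\varepsilon$. ∎

Taking $r=1$, $g=2$ and $k=0$ gives the following.

**Corollary 3.4.** Let $\Pi$ be the property of being flat with support size a power of $4$, and let $0<\tau\le1/2$. Every $(c,m,q,0)$-protocol that $(0,\tau)$-verifies $\Pi$ with errors at most $1/3$ has $(c+m)mq\ge N/24^3$.

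**Remark.** In the arXiv version of [BBCS26], the main theorem is headed "public-coin", although the underlying support size test conceals a sample. By Corollary 3.4, no protocol with those parameters is public-coin in the sense of [CG18]. This does not conflict with their bounds for private-coin protocols.

## 4 Certifying The Mass Of A Point

Fix a point $x$ with $p=D[x]>0$, and let $u_y=D[y]/(p+D[y])$. For $T\subseteq[N]$, define
$$A_T=\sum_{y\in T}D[y]\,u_y(1-u_y),\qquad Z_T=\sum_{y\in T}u_y^2.$$
Since $D[y](1-u_y)=p\,u_y$, we obtain the bridge sampling identity
$$A_T=p\,Z_T.\tag{2}$$

For nonempty $T$, the verifier can toss two coins.

- **The $A$-coin** has bias $A_T$. Draw $y\sim D$. If $y\in T$, query $(x,y)$ twice, and report heads if the answers are $y$ and then $x$. Report tails in all other cases.
- **The $Z$-coin** has bias $Z_T/|T|$. Choose $y\in T$ uniformly, query $(x,y)$ twice, and report heads if both answers are $y$.

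Write $A=A_{[N]}$. If $D[x]=0$, the $A$-coin never shows heads, and we set $A=0$.

If $x,y\in B_j$ with $j<L$, then $u_y\in[1/3,2/3]$. So $u_y(1-u_y)\ge1/5$ and $u_y^2\ge1/9$. In particular, every typical $x$ satisfies
$$A\ge a:=\delta/(5L).\tag{3}$$

### 4.1 Estimation With Untrusted Advice

Given $\gamma\in(0,1)$, put $M=\lceil16/(\gamma\delta^2)\rceil$. The procedure $\mathtt{Estimate}(x,T)$ tosses each coin until it has shown $M$ heads. It estimates each bias by $M$ divided by the number of tosses, and outputs the resulting estimate of $A_T/Z_T$.

**Lemma 4.1.** Let $D[x]>0$. For every nonempty $T$, the probability that $\mathtt{Estimate}(x,T)$ stops with an output outside $e^{\pm\delta}D[x]$ is at most $2\gamma$. If $x\in B_j$ is typical, its expected costs are as follows, up to factors $\mathrm{poly}(L/\gamma)$.

1. For $T=[N]$: one sample and $1+Np_j$ queries.
2. For $T\subseteq B_j$ with $|T|=\min\{s,|B_j|\}$, where $s\ge1$: $1+1/(sp_j)$ samples and one query.

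*Proof.* If $A_T=0$, the procedure never stops. Otherwise both biases are positive. For a coin of bias $b$, the number of tosses has mean $M/b$ and variance at most $M/b^2$. By Chebyshev's inequality, its relative error is at most $\delta/4$ except with probability $\gamma$. The first claim now follows from (2).

In case 1, we expect $M/A$ samples and $2M(1+Np)/A$ queries, and (3) applies.

In case 2, we have $A_T\ge D[T]/5$ and $D[T]\ge\min\{sp_j/2,\delta/L\}$. This bounds the expected number $M/A_T$ of samples. The $A$-coin makes queries only when $y\in T$, so it makes $2M\,D[T]/A_T\le10M$ in expectation. The $Z$-coin has bias at least $1/9$, so it makes at most $18M$ in expectation. ∎

### 4.2 Public-Coin Upper Bounds

> **Figure 1: The Mass Upper Bound Protocol**
>
> **Common Input:** A point $x$, a claim $P\in[p_L,1]$, and $\gamma\in(0,1)$.
>
> Put $\varepsilon=\delta a/30$ and $K=1/(\gamma\varepsilon^2)$. Let $\rho=2^{-b}$ be the least power of two that is at least $\min\{1,KP\}$.
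>
> 1. **Verifier → Prover:** A pairwise independent hash $h:[N]\to\{0,1\}^b$. Let $H=h^{-1}(0^b)$.
> 2. **Prover → Verifier:** A set $T\subseteq H$ with $|T|\le4K/(\gamma\varepsilon)$.
> 3. **Verifier:** Toss the coins to obtain estimates $\hat A$ of $A$ and $\hat Z$ of $Z_T$, each within $\varepsilon$ except with probability $\gamma$. Accept if and only if $\hat A\ge a-\varepsilon$ and $P\hat Z/\rho\ge\hat A-4\varepsilon$.

**Lemma 4.2.** Figure 1 uses $\mathrm{poly}(L/\gamma)$ communication, samples and queries.

- **Completeness:** If $x$ is typical and $D[x]\le P\le2D[x]$, the honest prover is accepted with probability at least $1-4\gamma$.
- **Soundness:** If $D[x]>(1+\delta)P$ or $A<a/2$, every prover is accepted with probability at most $4\gamma$.

*Proof.* The costs follow from Hoeffding's inequality, since $h$ has $O(\log(N/\delta))$ bits. Except with probability $2\gamma$ both estimates are accurate, and we assume this below. Note that $P/\rho\le1$.

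Suppose that $P\le2p$, and fix a set $Y$. The variable $(P/\rho)Z_{Y\cap H}$ has mean $PZ_Y$. Its variance is zero if $\rho=1$. Otherwise it is at most $P^2Z_Y/\rho\le2A/K\le1/K$. Therefore
$$\Pr\big[\,|(P/\rho)Z_{Y\cap H}-PZ_Y|>\varepsilon\,\big]\le\gamma.\tag{4}$$

**Completeness:** Let $Y=\{y:D[y]\ge\varepsilon p\}$. The prover sends $T=Y\cap H$. Its expected size is at most $\rho/(\varepsilon p)\le4K/\varepsilon$, so it fits except with probability $\gamma$.

Outside $Y$ we have $u_y\le\varepsilon$, and hence $A_Y\ge A-\varepsilon$. By (2) and (4), except with a further probability $\gamma$,
$$P\hat Z/\rho\ \ge\ PZ_Y-2\varepsilon\ \ge\ A-3\varepsilon\ \ge\ \hat A-4\varepsilon.$$
The other check passes by (3).

**Soundness:** If $A<a/2$, the check on $\hat A$ fails. So suppose that $A\ge a/2$ and $p>(1+\delta)P$. Apply (4) with $Y=[N]$, and note that $Z_T\le Z_H$ for every message. Except with probability $\gamma$, acceptance implies
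$$(P/p)A+2\varepsilon\ \ge\ P\hat Z/\rho\ \ge\ A-5\varepsilon.$$
This gives $7\varepsilon\ge A(1-P/p)\ge a\delta/4=7.5\,\varepsilon$, which is impossible. ∎

## 5 Proof Systems For Label-Invariant Properties

Throughout this section, $\Pi$ is a nonempty label-invariant property, $0\le\tau_c<\tau_f\le1$, and $\tau=\tau_f-\tau_c$.

### 5.1 Non-Interactive Proofs

> **Figure 2: The Non-Interactive Protocol**
>
> Put $\delta=\tau/100$ and $\gamma=\delta/(t(L+1))$. Let $Q_0=\mathrm{poly}(L)$ be sufficiently large.
>
> 1. **Prover → Verifier:** Sets $T_0,\dots,T_{L-1}$, each of size at most $c$. The honest prover takes $T_j\subseteq B_j$ of size $\min\{c,|B_j|\}$.
> 2. **Verifier:** Draw $x_1,\dots,x_t$. For each $i$ and each nonempty $T\in\{T_0,\dots,T_{L-1},[N]\}$, run $\mathtt{Estimate}(x_i,T)$. Abandon a run if it would exceed $mQ_0$ samples or $qQ_0$ queries.
> 3. **Verifier:** Let $I$ consist of the indices with a completed run, and let $P_i$ be the output of one such run. Accept if and only if this list is plausible.

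**Theorem 5.1 (Matching The Product Bound).** Let $c,m,q$ be positive integers with $cmq\ge N$. Figure 2 is a non-interactive $(cQ,mQ,qQ,0)$-protocol, with $Q=\mathrm{poly}(\log N,1/\tau)$. It $(\tau_c,\tau_f)$-verifies $\Pi$ with errors at most $1/3$.

*Proof.* The costs are immediate. Fix any message of the prover. By Lemmas 2.3 and 4.1, except with probability $3\delta$, the sample is representative and every completed run is accurate. Assume that this holds.

**Completeness:** Let $x_i\in B_j$ be typical. If $Np_j\le q$, consider the run with $T=[N]$. Otherwise $1/(cp_j)<N/(cq)\le m$, and we consider the run with $T=T_j$.

By Lemma 4.1 and Markov's inequality, all these runs finish within budget except with probability $\delta$. By Lemma 2.3, the list is then plausible with witness $D$.

**Soundness:** If the list is plausible with witness $E$, then Lemmas 2.2 and 2.3 give $\mathsf{RL}(D,E)\le22\delta<\tau$. Hence $d_{TV}(D,\Pi)<\tau_f$. ∎

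### 5.2 Proofs With Secret Samples

> **Figure 3: The Secret Sample Protocol**
>
> Put $\delta=\zeta/(100k)$ and $K=4/\delta^3$.
>
> **Prover → Verifier:** Claimed bucket sizes $n_0,\dots,n_{L-1}$. The verifier rejects unless some $E$ with $d_{TV}(E,\Pi)\le\tau_c$ has exactly these bucket sizes.
>
> Let $b_j$ be the largest integer $b\ge0$ with $n_j2^{-b}\ge K$, or $0$ if there is none. Repeat the following $k$ times in sequence, and accept if every repetition passes.
>
> 1. **Verifier → Prover:** Draw a secret sample $x$. Send an independently chosen, 3-wise independent hash $h:[N]\to\{0,1\}^{\lceil\log_2N\rceil}$.
> 2. **Verifier ↔ Prover:** Process the indices $j<L$ in non-decreasing order of $b_j$. The verifier reveals the first $b_j$ bits of $h(x)$. The prover replies with a list of at most $(1+\delta)n_j2^{-b_j}$ points.
> 3. **Verifier ↔ Prover:** Reject if no list contains $x$. Otherwise, let $j$ index the first list that does. Reveal $x$, and run Figure 1 with $P=p_j$ and $\gamma=\delta/4$, using open samples.

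**Theorem 5.2 (Matching The Soundness Bound).** Let $k\ge1$ and $\zeta\in(0,1)$. Figure 3 is a $(Q,Q,Q,k)$-protocol with total communication at most $Q=\mathrm{poly}(\log N,k/\zeta)$. It $(\tau_c,\tau_f)$-verifies $\Pi$ with errors $\alpha\le\zeta$ and $\beta\le(1-\tau)^k+\zeta$.

*Proof.* **Completeness:** The prover sends the true bucket sizes. For index $j$, it lists the points of $B_j$ whose hashes have the revealed prefix. If they do not fit, it sends an empty list.

Except with probability $2\delta$, the sample $x$ is typical, say $x\in B_j$. No list other than the $j$-th can contain it. If $b_j=0$, that list fits.

Otherwise put $s=n_j2^{-b_j}\ge K$. Given $x$ and $h(x)$, the number of other points of $B_j$ with the same prefix has mean and variance at most $s$. Overflow requires a deviation greater than $\delta s-1\ge\delta s/2$, which has probability at most $4/(\delta^2s)\le\delta$.

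By Lemma 4.2, step 3 then fails with probability at most $\delta$. The total error is at most $4k\delta\le\zeta$.

**Soundness:** Let $d_{TV}(D,\Pi)\ge\tau_f$, and let $E$ be as in the initial check. Then $\mathsf{RL}(D,E)\ge\tau$. Fix a deterministic prover, the history before a repetition, and $h$. The sample $x$ is independent of these.

Because of the order in step 2, the $j$-th list depends only on the first $b_j$ bits of $h(x)$. Let $T_j$ be the union of the lists over all $2^{b_j}$ prefixes, counting an invalid list as empty. This set does not depend on $x$, and $|T_j|\le(1+\delta)n_j$. Define
$$X=\bigcup_{j<L}\{y\in T_j:D[y]\le(1+\delta)p_j\}.$$
By Lemma 4.2, the repetition passes with probability at most $D[X]+\delta$.

Partition $X$ into sets $X_j$, each contained in the $j$-th set of this union. Let $X_j'$ consist of the $\min\{n_j,|X_j|\}$ heaviest points of $X_j$. Then $D[X_j']\ge D[X_j]/(1+\delta)$.

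Relabel $E$ so that its $j$-th bucket contains $X_j'$, for every $j$. Each $y\in X_j'$ then has $E[y]\ge D[y]/(1+\delta)^2$. Consequently,
$$1-\tau\ \ge\ \sum_y\min\{D[y],E[y]\}\ \ge\ \frac{D[X]}{(1+\delta)^3}.$$
So, whatever the history, a repetition passes with probability at most $\min\{1,1-\tau+5\delta\}$. All $k$ pass with probability at most $(1-\tau)^k+5k\delta$.

**Complexity:** There are $kL$ lists, each of at most $4K$ points, and $k$ runs of Figure 1. ∎

If the verifier also rejects outright with probability $\alpha$, its errors are at most $\alpha+\zeta$ and $(1-\alpha)(1-\tau)^k+\zeta$. So the bound of Theorem 3.3 is approached at every value of the completeness error.

### 5.3 Which Properties Need Secret Samples?

**Definition 5.3 (Sliding Number).** Consider all $R>1$ for which some $D$ with $d_{TV}(D,\Pi)\ge\tau_f$ has an $R$-hidden thinning $D_S$ with $d_{TV}(D_S,\Pi)\le\tau_c$. The *sliding number* $\sigma(\Pi;\tau_c,\tau_f)$ is their supremum, or $1$ if there are none.

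Such a thinning deletes at least one point. Hence $\theta\ge1/N$ and $\sigma\le N$.

> **Figure 4: The Public-Coin Protocol**
>
> Put $R=2\sigma(\Pi;\tau_c+\zeta,\tau_f-\zeta)$ and $\delta=\zeta/C_0$, where $C_0$ is a large absolute constant. Put $\Gamma=RL/\delta^2$ and $\xi=\delta/(\Gamma L)$.
>
> 1. **Prover → Verifier:** At most $L$ distinct *anchor* points $z$, with claimed masses $P(z)\in[p_L,1]$.
> 2. **Verifier ↔ Prover:** Run Figure 1 on all anchors in parallel, with $\gamma=\delta/(4L)$. Reject if any run rejects.
> 3. **Verifier:** For all anchors $z,z'$, estimate the quantities
> $$D[z],\qquad\frac1{N\,D[z]},\qquad\frac{D[z]}{D[z]+D[z']}\tag{5}$$
> to within $\xi$. Reject if an estimate differs by more than $2\xi$ from the value that the claims predict.
> 4. **Verifier:** Draw $x_1,\dots,x_t$, and estimate each $D[x_i]/(D[x_i]+D[z])$ to within $\delta/4$. If some anchor gives an estimate within $\delta/2$ of $1/2$, call one such anchor $z(i)$, put $i$ in $I$, and set $P_i=P(z(i))$. Accept if and only if this list is plausible.

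**Theorem 5.4 (Characterisation Without Secret Samples).**

1. Every $(c,m,q,0)$-protocol that $(\tau_c,\tau_f)$-verifies $\Pi$ with errors at most $1/3$ satisfies
$$\sigma(\Pi;\tau_c,\tau_f)\le18(c+m+q)^2\ln N.$$
2. For $0<\zeta<\tau/2$, there is a three-message public-coin protocol that $(\tau_c,\tau_f)$-verifies $\Pi$ with errors at most $1/3$. Its communication, samples and queries are at most
$$\mathrm{poly}\big(\sigma(\Pi;\tau_c+\zeta,\tau_f-\zeta),\ \log N,\ 1/\zeta\big).$$

*Proof.* For part 1, put $C=c+m+q$ and take any $R$ as in Definition 5.3. Since $\Lambda\le N$, Lemma 3.2 gives
$$\frac13\le\frac{3C}R+C\sqrt{\frac{\ln N}{2R}}.$$
One of the two terms is at least $1/6$. As $C\ge2$, either case gives $R\le18C^2\ln N$.

For part 2, we may assume $N\ge1/\delta$, since otherwise the verifier can learn $D$ from $\mathrm{poly}(1/\delta)$ samples. We use Figure 4. All implied constants below are absolute and do not depend on $C_0$.

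**Complexity:** By Lemma 4.2, except with probability $\delta$, passing step 2 implies that every anchor satisfies
$$0<D[z]\le(1+\delta)P(z)\qquad\text{and}\qquad A\ge a/2,\tag{6}$$
where $A$ is taken at $x=z$. By (2), $1/(N\,D[z])=(Z_{[N]}/N)/A$. To estimate this quotient to within $\xi$, it suffices to estimate both coin biases to within $\xi a^2/20$.

Every other quantity in steps 3 and 4 is itself the bias of a coin. So $\mathrm{poly}(RL)$ oracle calls make all estimates accurate except with probability $\delta$. The claims need only $O(\log(N/(\xi\delta)))$ bits each, and all oracle calls follow the last message.

**Completeness:** The prover chooses one anchor from each heavy bucket. It rounds each mass up, with relative error at most $\xi\delta/4$ and without exceeding $1$. Step 2 passes except with probability $\delta$.

Since $N\,D[z]>\delta/2$, rounding changes each quantity in (5) by at most $\xi$. So step 3 passes when the estimates are accurate.

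In step 4, accurate estimates match every typical sample, because its bucket contains an anchor. They also ensure that every matched sample has
$$D[x_i]=e^{\pm4\delta}D[z(i)].\tag{7}$$
Thus $P_i=e^{\pm5\delta}D[x_i]$. By Lemma 2.3, the list is plausible when the sample is representative. The total error is at most $3\delta$.

**Soundness:** Let $d_{TV}(D,\Pi)\ge\tau_f$. Except with probability $3\delta$, acceptance implies all of the following: (6) and (7) hold, each quantity in (5) is within $3\xi$ of its prediction, the sample is representative, and the list has a witness $E$. We derive a contradiction by constructing an $R$-hidden thinning.

*Step 1: the lie is a slide of blocks.* Put $\kappa(z)=P(z)/D[z]$, which is at least $1/(1+\delta)$ by (6). Sort the anchors by true mass. Cut them into *blocks* wherever the ratio of consecutive masses exceeds $\Gamma$.

For consecutive anchors $z,z'$ in a block, the third quantity in (5) lies in $[1/(\Gamma+1),1/2]$. Within $3\xi$ of this interval, $u\mapsto\ln(u/(1-u))$ has derivative $O(\Gamma)$. Hence $|\ln\kappa(z)-\ln\kappa(z')|=O(\Gamma\xi)$. Over a whole block, $\ln\kappa$ therefore varies by $O(L\Gamma\xi)=O(\delta)$.

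Call a block *pinned* if it has an anchor with $P(z)\ge1/\Gamma$ or $D[z]\le\Gamma/N$, and *free* otherwise. For such an anchor, the first or second quantity in (5), respectively, gives $|1-1/\kappa(z)|\le3\Gamma\xi$. So $|\ln\kappa|=O(\delta)$ throughout a pinned block.

Put $r=\lceil1/\delta\rceil$. Give each pinned block the factor $\lambda=1$. For each free block, choose one anchor $z$, and put $g=\max\{r,\lceil r\kappa(z)\rceil\}$ and $\lambda=g/r$. In both cases $\lambda\ge1$, and $\lambda=e^{\pm O(\delta)}\kappa(z')$ for every anchor $z'$ of the block.

Call a bucket $B_j$ with $j<L$ *covered* if it contains some $x_i$ with $i\in I$. By (7), all anchors matched to samples in that bucket lie in one block. Assign the bucket to this block. For every $y\in B_j$ and every such $i$,
$$D[y]=e^{\pm O(\delta)}D[z(i)],\qquad\lambda D[y]=e^{\pm O(\delta)}P_i.\tag{8}$$

*Step 2: rounding $D$.* Obtain a distribution $D'$ by the following operations.

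1. Remove the mass outside the covered buckets. This is at most $5\delta$, because the bucket law of $(x_i)_{i\in I}$ is within $4\delta$ of that of $D$, and $D[B_L]\le\delta$.
2. Remove the mass of the $\lceil\delta N\rceil$ lightest points of the domain. This is at most $2\delta$.
3. Round each remaining mass in $B_j$ down to $p_{j+1}$. This loses at most $\delta$.
4. In each bucket assigned to a free block, split the remaining points into groups of size $g$, and remove the fewer than $g$ points left over.
5. Normalise.

In a bucket assigned to a free block, (8) shows that any $g=r\lambda$ points have mass $O(r/\Gamma)$. So operation 4 loses $O(Lr/\Gamma)=O(\delta)$. It follows that $d_{TV}(D,D')=O(\delta)$, and that (8) holds with $D'[y]$ in place of $D[y]$ on the support of $D'$.

Let $D'_S$ be a thinning that keeps $r$ points of each group. For $y\in\mathrm{Supp}(D')$, we then have $F(y)=\lambda D'[y]$, where $\lambda$ is the factor of the block of $y$.

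*Step 3: the thinning is $R$-hidden.* We have just seen that $w=O(1/(\delta\Gamma))$.

Every point in a group has $D$-mass $\Omega(\Gamma/N)$, since its block is free. So $O(N/\Gamma)$ points are deleted. Operation 2 provides at least $\delta N$ points of mass zero, and hence $\theta=O(1/(\delta\Gamma))$.

Two points assigned to the same block have the same factor, and contribute nothing to $\eta$. Now take points $x,y$ assigned to different blocks, with anchors $z,z'$ such that $D[z]<D[z']$. Then $D[z]/D[z']<1/\Gamma$, and the third quantity in (5) gives $P(z)/P(z')=O(1/\Gamma)$. By (8), both $D'[x]/D'[y]$ and $F(x)/F(y)$ are $O(1/\Gamma)$. Thus $\eta=O(1/\Gamma)$.

All three parameters are $O(\delta/R)$, and hence at most $1/R$ when $C_0$ is large.

*Step 4: the thinning is close to $\Pi$.* Thinning preserves the mass of each group, so $\mu_{D'_S}$ is the law of $F(y)$ for $y\sim D'$. Couple $y$ with a uniform $i\in I$ so that $y$ and $x_i$ share a bucket of $D$ except with probability $O(\delta)$. By (8), $W(\mu_{D'_S},\mu_P)=O(\delta)$.

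Plausibility and Lemma 2.2 now give $\mathsf{RL}(D'_S,E)=O(\delta)$. For large $C_0$, we conclude that
$$d_{TV}(D',\Pi)\ge\tau_f-\zeta,\qquad d_{TV}(D'_S,\Pi)\le\tau_c+\zeta.$$
This contradicts $R>\sigma(\Pi;\tau_c+\zeta,\tau_f-\zeta)$. ∎

**Corollary 5.5.** Suppose that $\Pi$ is closed under multiplication by doubly stochastic matrices. Then it has a three-message public-coin protocol of cost $\mathrm{poly}(\log N,1/\tau)$.

*Proof.* Averaging within each group is a doubly stochastic map that sends $D_S$ to $D$. It maps $\Pi$ into itself and does not increase distances. So $d_{TV}(D,\Pi)\le d_{TV}(D_S,\Pi)$ for every thinning, and the sliding number is always $1$. Apply Theorem 5.4 with $\zeta=\tau/3$. ∎

The corollary covers "entropy at least $h$", "collision probability at most $b$", and "the $s$ heaviest points have total mass at most $b$".

In contrast, let $N$ be a square, and let $\Pi$ be "support size at most $\sqrt N$". Take the uniform distribution on $2\sqrt N$ points, group its support into pairs, and keep one point of each pair. This shows that $\sigma(\Pi;0,1/2)\ge\sqrt N/2$.

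## 6 Conclusion And Open Problems

For the hardest label-invariant properties, the exponential advantage of verification over $\mathsf{PCond}$ testing depends on secret samples. As long as $(c+m)mq=o(N)$, private coins, hidden comparisons and unlimited interaction cannot replace them. Three questions remain.

1. What is the exact trade-off without secret samples when $c<m$? Our product bound is matched here only for $c\ge m$.
2. Can the soundness of Theorem 5.2 be attained in a constant number of rounds, with the same number of secret samples and polylogarithmic cost?
3. Theorem 5.4 loses a polynomial. Would treating $w$, $\theta$ and $\eta$ separately give the full trade-off between $c$, $m$ and $q$ for each property?
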